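# Tight Approximability of Maximum Connected Submodular Functions in the Value Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deploying a small fleet of UAVs as one connected network leads to the Maximum Connected Submodular function with Cardinality constraint (MCSC) problem. Given an undirected graph on $n$ nodes and a monotone submodular function $f$, it asks for a connected set of at most $K$ nodes with the largest value. Gong, Wang, Lv and Yang obtained the ratio $\frac{1-e^{-1}}{2\sqrt{K-1}+5}$, and a recent algorithm of Belgi and Nutov gives $\Omega(1/\log K)$ in polynomial time. We show that slightly superpolynomial time suffices to go beyond this ratio, and that superpolynomial time is necessary when $f$ is given by a value oracle.

For $2\le t\le K$, we give a deterministic $\Omega(\log t/\log K)$-approximation algorithm with running time $n^{O(t(1+\log\log K/\log t))}$. We then prove that, for all sufficiently large $K$, every randomized algorithm making $n^c$ value queries has ratio $O(c^8/\log K)$. This bound needs no complexity assumption, and it holds on trees whose size is large compared with $K$. Hence $1/\log K$ is the optimal order of the polynomial-time approximation ratio in the value oracle model.

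**Keywords:** Submodular optimization · Connectivity · Approximation algorithms · Query complexity

## 1 Introduction

Unmanned Aerial Vehicles (UAVs) can restore communication in an area whose ground network has failed. A fleet is usually small, and its members must stay within radio range of one another to relay traffic. Spreading the UAVs out serves more users, but uses up vehicles as relays.

The MCSC problem models this conflict. Nodes are candidate positions, edges are radio links, and a monotone submodular function measures the service provided. We ask how well the problem can be approximated when this function is available through a value oracle, and we prove two results.

- **An algorithm (Theorem 1).** The ratio $\Omega(\log t/\log K)$ is achievable in time $n^{O(t(1+\log\log K/\log t))}$ for $2\le t\le K$. In particular, for fixed $\varepsilon>0$ we obtain $\Omega(\log\log K/\log K)$ in time $n^{O(\log^{\varepsilon}K)}$. The previous time for this ratio was $n^{O(\log^{1+\varepsilon}K)}$ [5,8]. Our running time is not polynomial, even for constant $t$.
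- **A tight bound for polynomial time (Theorem 2).** No algorithm making polynomially many value queries has ratio $\omega(1/\log K)$, even on trees. Together with [2], this determines the best polynomial-time ratio up to a constant factor.

### 1.1 Related Work

Kuo et al. [13] gave an $\Omega(1/\sqrt K)$-approximation algorithm for the MCSC problem. Xu et al. [14] obtained $\frac{1-e^{-1}}{\lfloor\sqrt K\rfloor}$ for throughput maximization in UAV networks. Gong et al. [9] refined the algorithm of [13] and proved the ratio $\frac{1-e^{-1}}{2\sqrt{K-1}+5}$.

Cervenjak et al. [4] studied guarantees that depend on the radius of an optimal solution. They also noted that the work of Calinescu and Zelikovsky [3] yields $\Omega(1/\log^{2+\varepsilon}n)$. Belgi and Nutov [2], building on Hajiaghayi and Yun [11], gave a logarithmic approximation for submodular orienteering. It implies $\Omega(1/\log K)$ for MCSC in polynomial time. In quasi-polynomial time, Chekuri and Pál [5] and Ghuge and Nagarajan [8] achieve $\Omega(\log\log K/\log K)$.

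The known lower bounds come from the group Steiner tree problem. Halperin and Krauthgamer [12] proved polylogarithmic hardness on trees, and Grandoni et al. [10] sharpened it under stronger assumptions. From the latter result, Chekuri et al. [6] derived a conditional bound of order $\log\log n/\log n$ for submodular orienteering. These arguments also apply to quasi-polynomial time, so they cannot remove the double logarithm.

Our algorithm is the recursive greedy method of [5] with arity $t$. We describe split points cheaply through the growth of balls, as do Chen and Zhu [7] and Hajiaghayi and Yun [11]. The random shift, the slots reserved in proportion to value, and the rule of handling cheap split points first are taken from [11].

Our lower bound composes covering tests along a tree, in the spirit of [12]. It hides the optimum with a continuous version of the matroids of Balcan and Harvey [1]. It also uses linear maps that are bijective for a true claim and collapse for a false one. A similar device appears in the directed Steiner tree hardness of [11]. The main new ingredient is a chain of encodings of increasing range, which enforces consistency over long distances in an undirected tree.

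### 1.2 Organization

Section 2 fixes the notation. Section 3 contains the algorithm and Sect. 4 the lower bound. Section 5 lists the questions that remain. Parameters introduced in Sects. 3 and 4 are local to those sections.

## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, and let $2\le K\le n$. We write $d(u,v)$ for the number of edges on a shortest path and $B(u,\rho)=\{v: d(u,v)\le\rho\}$. Logarithms are binary unless a base is shown.

**Definition 1.** *For $f:2^V\to\mathbb R_+$ with $f(\emptyset)=0$, put $f(A\mid X)=f(A\cup X)-f(X)$. The function is monotone submodular if $f(A\mid X)\ge f(A\mid Y)\ge0$ whenever $X\subseteq Y$.*

**Definition 2.** *In the MCSC problem, a set $S$ is feasible if $|S|\le K$ and $G[S]$ is connected. An algorithm receives $G$ and $K$, may query the value of a monotone submodular function $f$ on any set, and must return a feasible set.*

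Let $S^*$ be a feasible set of maximum value and $OPT=f(S^*)$. An algorithm has ratio $\alpha$ if its expected value is at least $\alpha\,OPT$ on every instance.

## 3 Approximating the MCSC Problem

Fix a power of two $t\ge2$. Let $N$ be the power of two with $8K\le N<16K$, and put
$$H=\lceil\log_tN\rceil,\qquad \ell_j=\min\{t^j,N\},\qquad \rho_j=\frac{\ell_j}{8H}\quad(0\le j\le H),$$
$$g=2+\log_t(40H),\qquad q_0=\lceil 8(H+g\log n)\rceil .$$

For each $j$, scan the nodes in nonincreasing order of $|B(u,\rho_j)|$. Put a node into $Y_j$ if its ball is disjoint from the balls of the nodes already in $Y_j$. Every node $u$ then has a representative $\pi_j(u)\in Y_j$ with
$$d(u,\pi_j(u))\le2\rho_j,\qquad |B(\pi_j(u),\rho_j)|\ge|B(u,\rho_j)|. \tag{1}$$
In particular, $\pi_0(u)=u$.

A *$j$-piece* is a pair $(x,y)\in Y_j^2$ with $d(x,y)\le\ell_j+4\rho_j$. For $j\ge1$, let $b=\ell_j/\ell_{j-1}\le t$. A *split* of the piece is a sequence $x_0,\dots,x_b$ such that each $(x_{i-1},x_i)$ is a $(j-1)$-piece and $d(x,x_0),d(x_b,y)\le4\rho_j$.

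Every node $z$ of a split is within distance $\ell_j+8\rho_j\le 2\ell_j$ of $x$. Its *price* is the positive integer
$$1+\left\lfloor\log\frac{|B(x,3\ell_j)|}{|B(z,\rho_{j-1})|}\right\rfloor .$$
The balls in the denominator are disjoint subsets of the ball in the numerator. Thus at most $2^s$ nodes have price at most $s$. The price of a subpiece is the larger price of its two ends.

### 3.1 Algorithm and Performance Guarantees

The method is given as Algorithm 1. Three lemmas bound its size, time and value, and Theorem 1 combines them.

**Algorithm 1.** Recursive greedy with prices

```
Search(j, x, y, X, q):
  P = the nodes of a shortest x-y path
  if j = 0 or q < 0 then return P
  for each split x_0, ..., x_b of (x, y) do
    S = ∅
    for each subpiece (x', y'), in nondecreasing order of its price s, do
      S = S ∪ Search(j-1, x', y', X ∪ S, q-s)   // reuse repeated calls
    add shortest x-x_0 and x_b-y paths to S
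    if f(S | X) > f(P | X) then P = S
  return P

Main:
  P = the most valuable set Search(H, x, x, ∅, q_0) over x ∈ Y_H
  cut an Euler tour of a doubled spanning tree of G[P] into segments
    of K node occurrences (the last one may be shorter)
  return the node set of the most valuable segment
```

**Lemma 1.** *Algorithm 1 returns a feasible set of value at least $f(P)/96$.*

*Proof.* We claim that a call at level $j$ returns the nodes of a connected subgraph that contains $x,y$ and has at most $(2+j/H)\ell_j$ edges. This holds for a shortest path. By induction, the candidate of a split has at most $b(2+(j-1)/H)\ell_{j-1}+8\rho_j=(2+j/H)\ell_j$ edges.

The spanning tree in Main therefore has at most $3N<48K$ edges, and there are at most 96 segments. Each is feasible, and $f$ is subadditive. □

**Lemma 2.** *Algorithm 1 runs in time $n^{O(tg)}$.*

*Proof.* Within one call, a recursive call of price $s$ is determined by the sequence of subpieces processed so far, including the current one. This sequence has at most $t$ members, all of price at most $s$. Hence there are at most $\sum_{i\le t}4^{si}\le2^{3st}$ distinct recursive calls of price $s$.

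Let $T(q)$ bound the number of calls with nonnegative budget generated by a call with budget $q\ge0$. Then $T(0)=1$ and
$$T(q)\le1+\sum_{s=1}^q2^{3st}\,T(q-s).$$
Since $\sum_{s\ge1}2^{-st}\le1/3$, induction gives $T(q)\le2^{4tq}$. Each such call does $n^{O(t)}$ other work, including its calls with negative budget. Finally, $q_0=O(g\log n)$. □

**Lemma 3.** *The set $P$ in Main satisfies $f(P)\ge OPT/(2(H+1))$.*

*Proof.* Assume $OPT>0$. Order $S^*$ arbitrarily, and let $w_v$ be the marginal value of $v$ given its predecessors. These weights sum to $OPT$, and $f(A)\ge\sum_{v\in A}w_v$ for $A\subseteq S^*$.

Take an Euler tour of a doubled spanning tree of $G[S^*]$ and repeat nodes in place. As $3K+N/2\le N$, we obtain a cyclic sequence $u_0,\dots,u_{N-1}$ in which consecutive nodes are equal or adjacent and each $v$ occurs at least $Nw_v/(2\,OPT)$ times.

Rotate the sequence uniformly at random, and divide $[0,N]$ recursively into intervals of lengths $\ell_H,\dots,\ell_0$. An interval $[i,i+\ell_j]$ gives the $j$-piece $(\pi_j(u_i),\pi_j(u_{i+\ell_j}))$. By (1), its subintervals give a split of this piece. A node $\pi_{j-1}(u)$ of that split has price at most
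$$\sigma_j(u)=1+\log\frac{|B(u,5\ell_j)|}{|B(u,\rho_{j-1})|}.$$
Each radius lies in at most $g$ of the intervals $(\rho_{j-1},5\ell_j]$. Therefore $\sum_{j=1}^H\sigma_j(u)\le H+g\log n$ for every $u$.

Fix a unit interval. Each end of each interval containing it holds a uniformly random term of the sequence. The prices on the way down to the unit interval thus have expected sum at most $2(H+g\log n)\le q_0/4$. Call it *cheap* if this sum is at most $q_0$. By Markov's inequality, we can fix a rotation in which at most $N/4$ unit intervals are not cheap.

For an interval $I$, let $O(I)$ be the set of nodes at the left ends of its cheap unit intervals. The nodes of $S^*\setminus O([0,N])$ occur at most $N/4$ times in total, so their weight is at most $OPT/2$. Thus $f(O([0,N]))\ge OPT/2$.

Consider the call for a level-$j$ interval $I$, with the budget left after the prices down to $I$ are paid. We show that for every $X$ it returns a set $P_I$ with
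$$f(O(I)\mid X)\le(j+1)f(P_I\mid X).$$
If the budget is negative, then $O(I)=\emptyset$. If $j=0$, then $O(I)\subseteq P_I$.

Otherwise, let $S$ be the candidate for the split given by the subintervals $I_1,\dots,I_b$, listed in processing order. Let $S_i$ be the set returned for $I_i$, and put $X_i=X\cup S_1\cup\dots\cup S_{i-1}$. Submodularity and induction give
$$f(O(I)\mid X)\le f(S\mid X)+\sum_if(O(I_i)\mid X_i)\le f(S\mid X)+j\sum_if(S_i\mid X_i)\le(j+1)f(S\mid X).$$
The returned set is at least as good as $S$. Taking $I=[0,N]$ proves the lemma. □

**Theorem 1.** *For every power of two $t\ge2$, Algorithm 1 is a deterministic $\frac1{192(\lceil\log_t16K\rceil+1)}$-approximation algorithm for the MCSC problem. Its running time is $n^{O(t(1+\log\log K/\log t))}$.*

*Proof.* Combine Lemmas 1–3, using $H\le\lceil\log_t16K\rceil$ and $g=O(1+\log\log K/\log t)$. □

A greedy step, in the spirit of [4], makes the ratio depend on the radius.

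**Corollary 1.** *If $G[S^*]$ has radius $r\ge1$, the ratio $\Omega(1/(1+\log_tr))$ is achievable within the same time bound.*

*Proof.* For $K\le4r$, use Theorem 1. Otherwise try all values of $r$ and all centers $o$, and work in $G[B(o,r)]$. An Euler tour covers $S^*$ by at most $3K/r$ connected sets of at most $r$ nodes.

Start from $S=\{o\}$. In each of $\lfloor K/(2r)\rfloor\ge K/(4r)$ rounds, approximate the instance with budget $r$ and function $f(\cdot\mid S)$, say with ratio $\alpha$. Add the answer and a shortest path from it to $o$. A round adds at most $2r-1$ nodes and gains at least $\frac{\alpha r}{3K}(OPT-f(S))$. The result is feasible and has value at least $(1-e^{-\alpha/12})OPT$. □

## 4 A Tight Bound for Polynomially Many Queries

The hard instance is a tree assembled from *blocks*. The nodes of a block carry short labels that describe long secrets. In every block, a solution loses a constant fraction of its value for one of three reasons:

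1. Its intermediate labels contradict each other.
2. Its last labels contradict the intermediate ones.
3. Its labels are consistent, but the secrets differ from a hidden key.

These losses continue until the value is of order $1/\log K$. There are far more keys than nodes, so the hidden key cannot be found with few queries.

### 4.1 Auxiliary Functions

Call $F:[0,1]^U\to[0,1]$ *admissible* if $F(0)=0$, $F$ is nondecreasing, and
$$F(x+z)-F(x)\ge F(x'+z)-F(x')\quad\text{whenever }x\le x'\text{ and }z\ge0$$
within the domain. On $\{0,1\}^U$, such a function is monotone submodular. An example is
$$\mathrm{or}_Z(x)=1-\prod_{u\in Z}(1-x_u).$$

Convex combinations of admissible functions are admissible, and so are compositions. To check the latter, let $\vec G$ be a vector of admissible functions. Its increments along $z$ at $x$ and $x'$ satisfy $a\ge a'\ge0$. Hence
$$F(\vec G(x)+a)-F(\vec G(x))\ge F(\vec G(x)+a')-F(\vec G(x))\ge F(\vec G(x')+a')-F(\vec G(x')).$$

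The next lemma adapts the construction of [1].

**Lemma 4.** *Let $h,m$ be positive integers with $2m\le2^h$, and let $M=2^{8h}$. Let $(A_p)_{p\in\mathcal P}$ be $M$-element subsets of $U$, any two of which share at most $m$ elements. Write $A(Q)=\bigcup_{p\in Q}A_p$. There are admissible functions $R$ and $R_p$, for $p\in\mathcal P$, such that:*

*(a) $R_p(\mathbf 1_{A_p})=1$;*

*(b) for each $x$, at most $2^{4h}$ indices $p$ have $R_p(x)\ne R(x)$;*

*(c) if $|Q|\le2^h$, then $R(x)\le2^{-2h}+\frac1M\sum_{u\notin A(Q)}x_u$.*

*Proof.* Put $\tau=2^{5h}$, $q=2^{4h}$ and
$$\Psi(x,Q)=(\tau-M)|Q|+\sum_u\max\{x_u,\mathbf 1_{A(Q)}(u)\}.$$
Define $R(x)=\min\{1,\min_{|Q|\le q}\Psi(x,Q)/M\}$. Define $R_p$ in the same way, allowing only sets $Q$ with $p\notin Q$.

We have $M|Q|-m|Q|^2/2\le|A(Q)|\le M|Q|$. For $|Q|\le2q$, this gives
$$\frac\tau2|Q|\ \le\ \Psi(x,Q)-\sum_{u\notin A(Q)}x_u\ \le\ \tau|Q|. \tag{2}$$
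Thus the functions vanish at $0$. They are nondecreasing and concave, being minima of nondecreasing affine functions.

Comparing the terms for each $u$ shows that
$$\Psi(x,Q)+\Psi(x',Q')\ge\Psi(x\vee x',Q\cup Q')+\Psi(x\wedge x',Q\cap Q').$$
We deduce $R(x)+R(x')\ge R(x\vee x')+R(x\wedge x')$. If $R(x)$ or $R(x')$ equals 1, this follows from monotonicity. Otherwise take minimizers $Q,Q'$. Their intersection is allowed. Their union is either allowed or, by (2), has $\Psi\ge\tau q/2\ge M$. In both cases the inequality follows.

This inequality and concavity in each coordinate give admissibility, by changing one coordinate at a time. The same proof applies to $R_p$.

For (a), note that (2) gives $\Psi(\mathbf 1_{A_p},Q)\ge\tau|Q|/2+M-m|Q|\ge M$ for every allowed $Q$. For (b), the values agree unless $p$ belongs to a fixed minimizer $Q$. Part (c) is the upper bound in (2). □

The analysis uses the potential $\Phi(x)=x+x^2/64$. On $[0,1]$ it satisfies $x\le\Phi(x)\le\frac{65}{64}x$.

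**Lemma 5.** *Let $1\ge y_1\ge\dots\ge y_k\ge0$ and $Y=1-\prod_i(1-y_i)$.*

*(a) For $0\le\delta\le1/100$, we have $\Phi(Y)\le4\delta^2+\Phi(y_1)+(1-\delta)\sum_{i\ge2}\Phi(y_i)$. In particular, $\Phi(Y)\le\sum_i\Phi(y_i)$.*

*(b) If $X\in[0,1]$ and $W$ are random variables with $\mathbb EW=0$, then $\Phi(\mathbb EX)\le\mathbb E[(1-W)\Phi(X)]+64\,\mathbb EW^2$.*

*Proof.* (a) For $a,b\in[0,1]$,
$$\Phi(a+b-ab)\le\Phi(a)+\Phi(b)-\tfrac{31}{32}ab\le\Phi(a)+(1-a/2)\Phi(b).$$
With $Y_i=1-\prod_{j\le i}(1-y_j)$, this yields $\Phi(Y)\le\sum_i(1-Y_{i-1}/2)\Phi(y_i)$. Terms with $Y_{i-1}\ge2\delta$ have a factor of at most $1-\delta$. If the other indices beyond 1 are $2,\dots,i_0$, then
$$\sum_{i=2}^{i_0}y_i\le\sum_{i<i_0}y_i\le-\ln(1-2\delta)\le3\delta.$$
Giving these terms the factor $1-\delta$ costs at most $4\delta^2$.

(b) We have $\Phi(\mathbb EX)=\mathbb E\Phi(X)-\operatorname{Var}(X)/64$. Since $\Phi$ is 2-Lipschitz and $\mathbb EW=0$,
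$$\mathbb E[W\Phi(X)]\le2\sqrt{\mathbb EW^2\operatorname{Var}(X)}\le\operatorname{Var}(X)/64+64\,\mathbb EW^2.\qquad\square$$

### 4.2 The Building Block

A block has three parameters, all powers of two: $m\ge2^{10}$, $h>m^8$, and a sufficiently large $N$. Put
$$m_k=m^{4^k},\qquad \lambda_k=m_k^8=2^{L_k},\qquad d_{-1}=0,\quad d_0=\log m,\quad d_k=d_{k-1}+L_km_k\ \ (k\ge1).$$
Let $s\ge1$ be the least index with $\lambda_s\ge h$. We have $d_{k+1}\le2L_{k+1}m_{k+1}\le m_k^5$, and hence $d_s<h$.

**Labels.** A *secret* is a vector $\gamma\in\mathbb F_2^N$. Let $\Gamma_k$ be $\gamma$ written as a matrix with $m_k$ rows. For each *stage* and *address*, the secret determines a *true label*. Any other label of the same shape is *false*.

- *Stage 0.* The address is a row number $r$, written with $d_0$ bits. The true label is row $r$ of $\Gamma_0$. It has $N/m$ bits.
- *Stage $k$, for $1\le k\le s$.* The address is a matrix $J\in\mathbb F_2^{L_k\times m_k}$. Each of the $L_kN/m_k$ entries of $J\Gamma_k$ is a sum of $m_{k-1}$ linear forms, one in each row of $\Gamma_{k-1}$. Let $U_k(J)$ have the coefficient vectors of all these forms as its columns. The true label is $\Gamma_{k-1}U_k(J)$, which has $m_{k-1}^2L_kN/m_k\le N/m_{k-1}$ bits. A linear map $P_J$, independent of $\gamma$, sends it to $J\Gamma_k$.
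- *Stage $s+1$.* Let $\mathbb F$ be the field with $2^{N/(mm_s)}\ge2^{8h}$ elements. The addresses are the strings $T$ of $8h$ bits, identified with distinct elements of $\mathbb F$. Read each row of $\Gamma_s$ as a polynomial over $\mathbb F$ of degree less than $m$. The true label is the vector $\gamma(T)\in\mathbb F^{m_s}$ of their values at $T$. Evaluation is $\mathbb F_2$-linear, so in binary this label is $\Gamma_sU_{s+1}(T)$ for a matrix $U_{s+1}(T)$.

**Keys.** Let $\mathcal C\subseteq(\mathbb F^{m_s})^h$ consist of $m_s$ interleaved Reed–Solomon codes of length $h$ and dimension $h/2$. Any values on any $h/2$ coordinates extend to exactly one word of $\mathcal C$.

A *key* is a tuple $p=(\gamma^0,\dots,\gamma^{h-1})$ of secrets whose coefficients of each degree form a word of $\mathcal C$. Then $p(T)=(\gamma^i(T))_i$ belongs to $\mathcal C$. There are $2^{hN/2}$ keys, and any secrets on $h/2$ indices extend to exactly one key. The sets $A_p=\{(T,p(T))\}_T$ have $2^{8h}$ elements, and any two share fewer than $m$. Let $R,R_p$ be the functions that Lemma 4 gives for these sets.

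**The tree.** The block is a rooted tree of depth $10h$, and $|v|$ denotes the depth of $v$. A step to a child chooses one *address bit* and all labels due at the new depth.

For each *index* $0\le i<h$ and each $k\le s$, a stage-$k$ label is due at depth $i+d_k$. Its address consists of the address bits at the depths in $(i+d_{k-1},i+d_k]$. The $h$ labels of stage $s+1$ are due at depth $10h$. Their common address $T$ consists of the last $8h$ bits. A node inherits all bits and labels on its root path.

There is a child for every choice that obeys two restrictions:

1. The labels of stage $s+1$ form a word of $\mathcal C$.
2. If the stage-0 label of an index is $a$ at address $r$, then row $r$ of its stage-1 label at address $J$ equals $aU_1(J)$.

Adding the label sizes shows that there are at most $2^{4hN/m}$ leaves. The leaves below a node of depth $2h$ correspond to the pairs $(T,z)$ with $z\in\mathcal C$.

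A node is *honest* for a key $p$ if each of its labels of index $i$ is true for $\gamma^i$. Every string of address bits has exactly one honest node, so the honest nodes form a complete binary tree.

**Tests.** A test at $v$ *accepts* a random set of descendants at a fixed distance, called its *range*. All choices below are uniform and independent. Except for the step, the tests are used only when $|v|<h$, and they read the labels of index $|v|$.

- *Step* (range 1). Choose a bit and accept all children with that address bit.
- *Row test* (range $d_0$). Choose $r$ and accept all descendants with stage-0 address $r$.
- *Link 0* (range $d_1$). Choose an ordered pair $r\ne r'$, a stage-1 address $J$, a binary vector $\xi$ and a bit $b$. Accept a descendant with stage-1 label $A$ if its addresses are $(r,J)$ and $(A\xi)_r=b$, or if they are $(r',J)$ and $(A\xi)_r=b+1$.
- *Link $k$*, for $1\le k\le s$ (reaching the depth where stage $k+1$ is due). Choose all address bits in the range except the stage-$k$ address. This fixes the matrix $U=U_{k+1}(\cdot)$. Choose $J_0\in\mathbb F_2^{L_k\times m_k}$, a nonzero $e\in\mathbb F_2^{m_k}$, a binary vector $\xi$ and $b\in\mathbb F_2^{L_k}$. Consider the descendants that have the chosen bits and stage-$k$ address $J=J_0+\alpha e^{\top}$ for some $\alpha\in\mathbb F_2^{L_k}$. Accept one with labels $A'$ at stage $k$ and $A$ at stage $k+1$ if
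$$P_J(A')\,U\xi+(1+e^\top A\xi)\,\alpha=b. \tag{3}$$

Given a secret $\gamma$, call an outcome of link 0 *critical* if $b=(\Gamma_0U_1(J)\xi)_r$. Call an outcome of link $k\ge1$ critical if $b=J_0\Gamma_kU\xi$. These events have probabilities $\theta_0=1/2$ and $\theta_k=1/\lambda_k$.

**Lemma 6.** *(a) A test of range $d$ accepts each descendant at distance $d$ with probability $2^{-d}$. At an honest node, it always accepts an honest descendant.*

*(b) Fix $\gamma$, and condition on link $k$ accepting a given node whose stage-$k$ label is true. If its stage-$(k+1)$ label is true, the outcome is critical with probability $\theta_k$. Otherwise this probability is at least $\frac12+\frac1{4m}$ for $k=0$, and at least $\frac14$ for $k\ge1$.*

*Proof.* Part (a) is immediate for the step and the row test. Link $k$ considers a given node with probability $2^{-d}/\theta_k$, and then $b$ matches with probability $\theta_k$. Link 0 considers two honest nodes. They have the same bit $(A\xi)_r$, so one of them is accepted.

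For $k\ge1$ and a true stage-$k$ label, (3) becomes
$$b=J_0\Gamma_kU\xi+\bigl(1+e^\top(A+\Gamma_kU)\xi\bigr)\alpha. \tag{4}$$
When $A$ is also true, the right side is $J_0\Gamma_kU\xi+\alpha$. It takes every value once, which proves (a).

Conditioned on acceptance of a given node, $e,\xi,\alpha$ are independent and uniform. If $A$ is true, the outcome is critical exactly when $\alpha=0$. If $A$ is false, then $e^\top(A+\Gamma_kU)\xi=1$ with probability at least $1/4$, and the outcome is then critical by (4).

In link 0, the accepted node has address $r$ or $r'$ with equal probability. In the first case, restriction 2 makes the outcome critical. In the second case, the outcome is critical exactly when $(A\xi)_r$ is wrong. This never happens for a true $A$, and it has probability at least $1/(2m)$ for a false $A$. □

**The block function.** Given values $x_u\in[0,1]$ at the leaves, let $F=(F_1+F_2+F_3)/3$, where the three parts are as follows.

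- Put $y_u=x_u$ at the leaves. At any other node put $y_v=\mathbb E\,\mathrm{or}_Z(y)$, where $Z$ is accepted by a random test at $v$. If $|v|<h$, use the row test with probability $m^{-6}$ and link $k$ with probability $m_k^{-6}$, for $0\le k<s$. In all other cases use the step. Then $F_1$ is the value of $y$ at the root.
- Choose $0\le i<h$ and a string of $i$ address bits. Run link $s$ at every node with this string, and let $Z$ be the union of the accepted sets. Then $F_2=\mathbb E\,\mathrm{or}_Z(x)$.
- Give each node of depth $2h$ the value of $R$ on the leaves below it. Choose a string of $2h$ address bits. Then $F_3$ is the expected $\mathrm{or}$ of the values of the nodes with this string.

Define $F^p$ by using $R_p$ in place of $R$. Both $F$ and $F^p$ are admissible. By Lemmas 4(a) and 6(a), $F^p(x)=1$ whenever $x_u=1$ on all leaves that are honest for $p$.

### 4.3 Analysis and the Query Bound

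We first show that $F$ loses a constant fraction on every input, up to a small charge for each node used.

**Lemma 7.** *Let $S$ be the set of non-leaf nodes that have a leaf $u$ with $x_u>0$ below them. Then, with an absolute implied constant,*
$$F(x)\le O\!\left(\frac{m^8}{h^2}\right)\sum_{v\in S}2^{-|v|}+\frac{63}{64}\sum_{u\text{ leaf}}2^{-|u|}x_u .$$

*Proof.* Assign a secret $\gamma_v$ to every node $v$ with $|v|<h$ as follows. For each $r$, take a descendant at distance $d_0$ with address $r$ and the largest $y$-value. Its stage-0 label of index $|v|$ becomes row $r$ of $\gamma_v$. From now on, labels of index $|v|$ below $v$, and critical outcomes at $v$, are judged against $\gamma_v$.

For a leaf $u$, call an index *broken* if one of its labels of stages $0,\dots,s$ is false. Call it *misreported* if only its label of stage $s+1$ is false. Each leaf is of at least one of three kinds:

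1. At least $h/4$ indices are broken.
2. At least $h/4$ indices are misreported.
3. At least $h/2$ labels of stage $s+1$ are true.

We bound each $F_j$ by the first term of the lemma plus $\sum_u2^{-|u|}\beta_j(u)x_u$, where $\beta_j(u)$ is small for leaves of kind $j$.

*The bound on $F_1$.* Set
$$\delta_*=10m^7/h,\qquad\delta_0=8m^7/h,\qquad\delta_k=16m_k^6/h\quad(1\le k<s).$$
All are at most $1/100$, because $h>m_k^8$ for $k<s$. At a node $v$, let $W=\delta_k(\mathbf 1_{\rm critical}-\theta_k)$ when link $k$ is used, and let $W=0$ otherwise. Then $W\le1$, $\mathbb EW=0$, and
$$\mathbb EW^2\le m^{-6}\delta_0^2+\sum_{1\le k<s}m_k^{-6}\delta_k^2/\lambda_k=O(m^8/h^2).$$

Let $\omega$ denote the random type of test and $d(\omega)$ its range. For a descendant $z$ at that distance, define a *discount* $w_\omega(z)$:

- For the step, it is $0$.
- For the row test, it is $\delta_*$ if the stage-0 label is false, and $0$ otherwise.
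- For a link, it is $\mathbb E[W\mid\omega,\ z\text{ is accepted}]$.

Apply Lemma 5(b) to $X=\mathrm{or}_Z(y)$. Then apply Lemma 5(a), with $\delta=\delta_*$ for the row test and $\delta=0$ otherwise. In the row test, the largest term has a true label by the choice of $\gamma_v$. With Lemma 6(a), we obtain
$$2^{-|v|}\Phi(y_v)\le2^{-|v|}\epsilon+\mathbb E_\omega\sum_{z}2^{-|z|}(1-w_\omega(z))\Phi(y_z), \tag{5}$$
where $\epsilon=O(m^8/h^2)$ and $z$ ranges over the descendants at distance $d(\omega)$.

Fix a leaf $u$ below $v$, let $i=|v|$, and write $w_\omega$ for the discount of the relevant ancestor of $u$. We claim that for any numbers $c_\omega\in[1/2,1]$,
$$\mathbb E_\omega[w_\omega c_\omega]\ge\frac1{2h}\,\mathbf 1[i\text{ is a broken index of }u]. \tag{6}$$
If $i$ is not a broken index, all discounts vanish by Lemma 6(b). Suppose that it is broken. Link $k$ always has discount at least $-\delta_k\theta_k$. The negative contributions of the links $k\ge1$ therefore total at least $-\sum_{k\ge1}16/(h\lambda_k)\ge-1/(2h)$. Now consider the first false stage.

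- If it is stage 0, the row test contributes at least $5m/h$, and link 0 at least $-4m/h$.
- If it is stage 1, link 0 contributes at least $\frac{8m}h\cdot\frac1{4m}\cdot\frac12=\frac1h$.
- If it is stage $k+1\ge2$, link 0 contributes $0$, and link $k$ at least $\frac{16}h(\frac14-\frac1{\lambda_k})\frac12\ge\frac1h$.

This proves (6).

Consider the Markov chain on depths that moves from $i$ to $i+d(\omega)$. Let $\nu_i(u)$ be the expected number of broken indices of $u$ that it visits when started at $i$, counting $i$ itself. Put $a_i(u)=1-\nu_i(u)/(2h)\in[1/2,1]$. Taking $c_\omega=1$ and then $c_\omega=a_{i+d(\omega)}(u)$ in (6) gives
$$\mathbb E_\omega[1-w_\omega]\le1,\qquad\mathbb E_\omega\bigl[(1-w_\omega)\,a_{i+d(\omega)}(u)\bigr]\le a_i(u). \tag{7}$$

Induction from the leaves now yields
$$2^{-|v|}\Phi(y_v)\le\epsilon\sum_{z\in S}2^{-|z|}+\sum_{u\text{ leaf}}2^{-|u|}a_{|v|}(u)\Phi(x_u),$$
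with both sums restricted to the subtree of $v$. Indeed, a non-leaf node outside $S$ has $y_v=0$. For $v\in S$, substitute the inductive bounds into (5). The second inequality of (7) bounds the coefficient of each leaf. The first, applied to any leaf below $z$, bounds the coefficient of $z\in S$. Tests that jump over $z$ only omit nonnegative terms from it.

The chain started at 0 jumps over a given depth with probability at most
$$m^{-6}d_0+\sum_{k<s}m_k^{-6}d_{k+1}\le\frac12.$$
For a leaf of kind 1 we thus have $\nu_0(u)\ge h/8$, and so $a_0(u)\le15/16$. We may take $\beta_1(u)=\frac{65}{64}a_0(u)$.

*The bound on $F_2$.* Use the union bound over the nodes $v\in S$ at which link $s$ is run. In a critical outcome, bound the $\mathrm{or}$ at $v$ by 1. These outcomes contribute at most $\sum_{v\in S}2^{-|v|}/(h\lambda_s)$, and $\lambda_s\ge h$.

In any other outcome, bound the $\mathrm{or}$ by the sum of the accepted values. By Lemma 6(b), at least a quarter of the acceptance probability of a leaf at a misreported index comes from critical outcomes. Thus $\beta_2\le1$ always, and $\beta_2\le15/16$ for leaves of kind 2.

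*The bound on $F_3$.* Fix $v\in S$ of depth $2h$. For each set $I$ of $h/2$ indices, let $p_I$ be the key that agrees on $I$ with the secrets of the ancestors of $v$. If the last labels of a leaf $(T,z)$ below $v$ are true on $I$, then the codewords $z$ and $p_I(T)$ agree on $I$, so they are equal.

Hence at most $2^h$ sets $A_p$ cover all leaves of kind 3 below $v$. Apply Lemma 4(c) and the union bound, noting that $2^{-2h}\le h^{-2}$. This gives $\beta_3\le1$ always, and $\beta_3=0$ for leaves of kind 3.

For each of the three kinds, $\beta_1+\beta_2+\beta_3\le3-\frac3{64}$. Averaging the three bounds proves the lemma. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $c\ge1$ and $\log K\ge Cc^9$. There are trees with arbitrarily many nodes $n$ on which every randomized algorithm for the MCSC problem with budget $K$ that makes at most $n^c$ value queries has ratio at most $Cc^8/\log K$.*

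*Proof.* Let $m$ be the least power of two with $m\ge\max\{2^{10},18(c+3)\}$. Let $H$ be the largest power of two with $30H\le\log K$. Put $\kappa=\lceil128\ln H\rceil$, and let $\eta_j$ be the least power of two with $\eta_j\ge j^2$. Finally, let $\Lambda$ be any sufficiently large power of two.

*The instance.* Stack $\kappa$ tiers of blocks, starting with a single block in tier 1. Every leaf of tier $j<\kappa$ is the root of a block of tier $j+1$. Tier $j$ uses the block parameters
$$(m\eta_j,\ H/\eta_j,\ \Lambda\eta_j/H).$$
They are valid when $H>m^8\eta_\kappa^9$, which holds if $C$ is large enough. The resulting tree has depth $D\in[10H,20H]$. We now write $|v|$ for the depth in this whole tree.

Let $\sigma=\lfloor(K-1)/(D2^D)\rfloor\ge1$. Obtain $G$ by replacing each edge entering depth $i$ with a path of $\sigma2^{D-i}$ edges. There are at most $2^{\sum_j4\Lambda/(m\eta_j)}\le2^{8\Lambda/m}$ leaves. For large $\Lambda$ we therefore have
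$$2^{4H}\le n\le K2^{8\Lambda/m}\le2^{9\Lambda/m},$$
and $n$ tends to infinity with $\Lambda$. Each tier has $2^{\Lambda/2}\ge n^{m/18}\ge n^{c+3}$ keys.

Given $X\subseteq V$, assign value 1 to the leaves of the last tier that lie in $X$, and 0 to the others. Evaluate the block functions $F$ from the bottom up, and let $f_0(X)$ be the value at the root. For keys $\mathbf p=(p_1,\dots,p_\kappa)$, define $f_{\mathbf p}$ in the same way with $F^{p_j}$ throughout tier $j$. By Sect. 4.1, these functions are monotone submodular with values in $[0,1]$.

*The optimum of $f_{\mathbf p}$ is 1.* The nodes that are honest in every tier form a complete binary tree. After subdivision it has $\sigma D2^D\le K-1$ edges, so it is feasible. Every block that it meets outputs 1.

*All feasible sets are poor for $f_0$.* A feasible set $X$, together with its path to the root, spans at most $K-1+\sigma2^D\le(2D+1)\sigma2^D$ edges. Hence the sum of $2^{-|v|}$ over its last-tier leaves and their ancestors in the unsubdivided tree is at most $2D+2$. Applying Lemma 7 tier by tier gives
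$$f_0(X)\le(2D+2)\max\left\{\left(\tfrac{63}{64}\right)^{\kappa},\ \max_j\left(\tfrac{63}{64}\right)^{j-1}O\!\left(\frac{m^8\eta_j^{10}}{H^2}\right)\right\}=O\!\left(\frac{m^8}H\right).$$
Here we used $(63/64)^\kappa\le H^{-2}$ and $\eta_j<2j^2$.

*The keys stay hidden.* Choose $p_1,\dots,p_\kappa$ uniformly, and fix any set $X$. Computing $f_0(X)$ evaluates a function $R$ at no more than $n$ nodes. By Lemma 4(b), each of these values would change for at most $2^{4H}\le n$ keys. If none changes, induction from the leaves gives $f_{\mathbf p}(X)=f_0(X)$. Thus
$$\Pr[f_{\mathbf p}(X)\ne f_0(X)]\le n^2/n^{c+3}.$$

Fix the random bits of the algorithm and run it on $f_0$. This determines at most $n^c$ queries and one output. With probability at least $1-2/n$, the function $f_{\mathbf p}$ agrees with $f_0$ on all these sets. In that case the run on $f_{\mathbf p}$ is identical and returns a set of value $O(m^8/H)$.

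The expected value over the keys and the random bits is therefore at most $O(m^8/H)+2/n=O(c^8/\log K)$. Some fixed $\mathbf p$ attains this bound, while its optimum is 1. □

**Corollary 2.** *In the value oracle model, the MCSC problem has a polynomial-time algorithm with ratio $\Omega(1/\log K)$ [2]. For no function $\psi$ does it have a randomized algorithm with ratio $\omega(1/\log K)$ that makes $\psi(K)\,n^{O(1)}$ queries, even on trees.*

*Proof.* Belgi and Nutov [2, Theorem 3(i)] give a deterministic polynomial-time algorithm for walks with prescribed ends and bounded length. For a given $s$, it returns such a walk of value $\Omega(1/\log s)$ times the largest value of a set of at most $s$ nodes lying on one such walk. Apply it with $s=K$ to closed walks of length at most $2(K-1)$ through each node. Each half of the best walk is feasible, and one half has at least half its value.

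The second statement follows from Theorem 2 by taking $n\ge\psi(K)$. □

## 5 Conclusion

In the value oracle model, $1/\log K$ is the best order of approximation for the MCSC problem in polynomial time. Slightly more time gives a better order: $\Omega(\log\log K/\log K)$ is reached in time $n^{O(\log^\varepsilon K)}$ for every fixed $\varepsilon>0$.

Our results do not determine the exact trade-off between time and ratio. Theorem 2 limits the gain over $1/\log K$ to a polynomial in the exponent, whereas Theorem 1 gains only a logarithm. Also, the hard instances use an oracle and have $n$ superpolynomial in $K$. We leave open whether a ratio $\omega(1/\log K)$ is possible in polynomial time for explicit coverage functions, or when $n=K^{O(1)}$.
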